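\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Distributed Learning of $\alpha$-Potential Functions\\ at Optimal Cost for Every Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
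\maketitle

\begin{abstract}
We consider $N$ players who fit the best $\alpha$-potential function from a $d$-parameter linear class to a game with $D$-dimensional action profiles. Each player can evaluate its own utility and talk to its neighbors. Chen and Maheshwari showed that a budget $n$ recovers the optimal value at the rate $\widetilde O(n^{-1/(d_G+4)})$, where $d_G$ is a near-optimality exponent. Their theorem does not bound the error of the returned potential.

We give a deterministic protocol that returns a certified $\eps$-optimal potential after $O(\log^2(1/\eps))$ communication rounds. Its number of utility evaluations is optimal on each game and for all players at once: no player works more than a constant times as much as it would have to if all other utilities were known. The best possible constant is $(\Theta(\min\{N,d+1\}))^D$. These optimality statements hold for connected action sets and a Lipschitz bound with a constant-factor margin; with an arbitrary margin, one logarithm is lost. Under the hypotheses of Chen and Maheshwari, both the value and the potential converge at the rate $\widetilde O(n^{-1/\kappa})$ with $\kappa\le\min\{D,d_G\}$, and we find the optimal $\kappa$ for box action sets.
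\end{abstract}

\section{Introduction}

A potential function summarizes the incentives of all players in a single objective~\cite{MS}. Most games have no exact potential, but a function that reproduces every unilateral change of utility up to an error $\alpha$ still controls approximate equilibria and learning dynamics~\cite{COP,Guo}. To apply such results one needs the function together with a valid bound $\alpha$, preferably the smallest one.

Chen and Maheshwari~\cite{CM} posed this problem for continuous actions and privately held utilities. They maximize a lower bound $G(w)$ on the optimal error $p^\star$ over tuples $w$ of $d+1$ deviations, using the tree search EXOTIC~\cite{EXOTIC} and a distributed inner solver. Their main result~\cite[Theorem~12]{CM} is that $n$ inner iterations, each with a round of communication, give
\begin{equation}\label{eq:old}
p^\star-G(\widehat w_n)=\widetilde O\bigl(n^{-1/(d_G+4)}\bigr).
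\end{equation}
A linearly convergent inner solver would improve this to $\widetilde O(n^{-1/d_G})$~\cite{EXOTIC}. Neither statement bounds the error of the returned potential. In both, every player evaluates its utility at every queried tuple, however simple its own part of the problem may be.

The problem is a semi-infinite program. Subdivision methods for such programs produce feasible points and converge finitely to a given tolerance~\cite{BLGB,SS}. Distributed methods are also available~\cite{BNA,FW,ACC}, but they treat the search for a violated constraint as a subroutine, and that search is the main expense here. Adaptive sampling of finitely many unknown right-hand sides is studied in~\cite{ZWLC}. The closest instance-wise theory concerns the certified maximization of a single Lipschitz function $f$. Its cost is of order $\int(\max f-f+\eps)^{-D}$, as shown by Hansen, Jaumard and Lu~\cite{HJL} for $D=1$, by Bachoc, Cesari and Gerchinovitz~\cite{BCG} up to a logarithm, and by Zhao~\cite{Zhao} without it.

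Our setting adds two difficulties. The function to be certified depends on a parameter that is not yet known, and nearly optimal parameters can have very different certification costs. Moreover, the players disagree about which parameter to certify, since a parameter that is cheap for one can be expensive for another. A bound on the total cost does not resolve this conflict. In Section~\ref{sec:examples}, the total is of order $1/\eps$, while one player needs only $O(\log(1/\eps))$ evaluations. In our protocol each player proposes a parameter that is cheap for itself, and all players refine their local models at a compromise between the proposals. We obtain three results.

\noindent\textbf{(1)} The protocol certifies an $\eps$-optimal potential with $O(\log(1/\eps))$ batches of evaluations and $O(\log^2(1/\eps))$ communication rounds. It needs no uniqueness, growth or recovery condition. We bound the evaluations of each player, and their total, by explicit quantities attached to the game (Theorem~\ref{thm:main}).

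\noindent\textbf{(2)} The same quantities are lower bounds on each individual game, even for centralized randomized algorithms that know the other players' utilities (Theorem~\ref{thm:lower}). Serving all players at once costs a factor $\min\{N,d+1\}^D$, and this factor is necessary up to $2^{O(D)}$ (Proposition~\ref{prop:sharp}).

\noindent\textbf{(3)} Under the hypotheses of~\eqref{eq:old}, we replace $d_G+4$ by $\min\{D,d_G\}$ and bound the error of the potential as well. For action sets with nonempty interior, the exponent drops to $\min\{D,\,d_G-(d+1)(D-d_{\max})\}$, where $d_{\max}$ is the largest dimension of an action set. For boxes this exponent cannot be improved (Theorem~\ref{thm:rate}).

Several tools are borrowed. Refinement guided by dual weights is familiar from adaptive finite elements~\cite{BR}, and our fractional charging is in the spirit of online primal--dual algorithms~\cite{BN}. The compromise is the classical Minkowski center, obtained from Helly's theorem~\cite{DGK}. The inner solver is the ellipsoid method~\cite{GLS}, whose cuts serve as an accuracy certificate as in~\cite{NOR}. The lower bound uses local perturbations as in~\cite{BCG} and sums over scales following the idea of~\cite{Zhao}.

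\paragraph{Notation}
We write $[x]_+=\max\{x,0\}$. On actions and tuples, $\|\cdot\|$ is the maximum norm. The players are the vertices of a connected undirected communication graph $\mathcal G$.

\section{Problem Formulation}

We use the model of~\cite{CM}. A game $\Gamma$ has players $\cI=\{1,\dots,N\}$ with $N\ge2$, nonempty compact action sets $\cA_i$, and Lipschitz utilities $u_i$ on $\cA=\prod_i\cA_i$. After rescaling, $\cA_i\subseteq[0,1]^{d_i}$. Put $D=\sum_id_i$ and $d_{\max}=\max_id_i$. The candidate potentials are $\phi_\theta=\langle\theta,\psi\rangle$, where $\psi:\cA\to\R^d$ is a known Lipschitz map and $\theta$ ranges over a nonempty compact convex set $\Theta\subseteq\R^d$.

Let $r_i^\theta=\phi_\theta-u_i$ be the residual of player $i$. For $y=(a,a')\in\cA^2$, define
\[
\ell_i(\theta,y)=r_i^\theta(a_i',a_{-i})-r_i^\theta(a),\qquad
\cE(\theta)=\max_{i,y}\ell_i(\theta,y),\qquad
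p^\star=\min_{\theta\in\Theta}\cE(\theta).
\]
We call $y$ an \emph{$i$-deviation} if $a_{-i}=a'_{-i}$. Only these pairs matter for $\cE$, and reversing one changes the sign of $\ell_i$. Hence $\phi_\theta$ is an $\alpha$-potential function exactly when $\cE(\theta)\le\alpha$. For a tuple $w=(y_0,\dots,y_d)\in\cW=(\cA^2)^{d+1}$, let
\[
F(\theta,w)=\max_{i,j}\ell_i(\theta,y_j),\qquad G(w)=\min_{\theta\in\Theta}F(\theta,w)\le p^\star .
\]

\begin{definition}[Regular game]
The game is \emph{$L$-regular} if $r_i^\theta$ is $L$-Lipschitz for all $i\in\cI$ and $\theta\in\Theta$.
\end{definition}

Every game above is $L$-regular for some $L>0$, and then $0\le\cE\le L$ on $\Theta$.

\begin{definition}[Certified solution]
A pair $(\widehat\theta,\widehat\alpha)\in\Theta\times\R$ is an \emph{$\eps$-solution} if $\cE(\widehat\theta)\le\widehat\alpha\le p^\star+\eps$.
\end{definition}

We denote by $Q_i$ the number of evaluations of $u_i$. As in~\cite{CM}, computation and messages use real numbers, and projection onto $\Theta$ is available. We also take as known a Euclidean ball containing $\Theta$, and a number $\Lambda\ge1$ such that $\Theta$ contains, within its affine hull, a ball that is $\Lambda$ times smaller.

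\section{Cell-Based Reformulation}

Each player will search over single action profiles. The precision it needs at a profile is governed by the \emph{slack}
\[
s_i^\theta(a)=\cE(\theta)-\max_{a'\in\cA}|\ell_i(\theta,(a,a'))|\ge0 ,
\]
which is $2L$-Lipschitz in an $L$-regular game.

A \emph{cell} $C$ of depth $h\ge0$ is a nonempty intersection of $\cA$ with a dyadic cube of side $2^{-h}$. The cubes are half-open, except at the upper faces of $[0,1]^D$, and cells of different depths are regarded as different. Every cell is a product $C_i\times C_{-i}$ and has at most $2^D$ children. We set $e_C=L2^{-h}$ and fix a representative $x_C\in C$. Like the partition in~\cite{CM}, the cells and their representatives are given.

\begin{definition}[Certification cost]
For $\eps>0$ and a nonempty $S\subseteq\cI$, let
\[
T_i(\theta,\eps)=1+\#\Bigl\{C:\ \inf_Cs_i^\theta+\eps\le e_C\Bigr\},\qquad
T_S^\star(\eps)=\min_{\theta\in\Theta:\ \cE(\theta)\le p^\star+\eps}\ \sum_{i\in S}T_i(\theta,\eps).
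\]
We abbreviate $T_{\{i\}}^\star$ to $T_i^\star$.
\end{definition}

The count is stable under a change of threshold: for every integer $j\ge0$,
\begin{equation}\label{eq:scale}
1+\#\Bigl\{C:\ \inf_Cs_i^\theta+\eps\le2^je_C\Bigr\}\le2^{jD}\,T_i(\theta,\eps).
\end{equation}
Indeed, fewer than $2^{jD}$ cells have depth below $j$, and every other cell on the left has its $j$th ancestor counted in $T_i$.

\begin{remark}[Integral form]
Let $\cA=[0,1]^D$ and $\eps\le L$. The depth-$h$ cell containing $a$ is counted if $s_i^\theta(a)+\eps\le L2^{-h}$, and only if $s_i^\theta(a)+\eps\le3L2^{-h}$. Summing over $h$ shows that $T_i(\theta,\eps)$ equals $\int_{\cA}L^D(s_i^\theta+\eps)^{-D}$ up to a factor $2^{O(D)}$.
\end{remark}

Player $i$ keeps a private partition $\cP_i$ of $\cA$ into cells and knows $u_i$ at their representatives. Cells of different players are treated as distinct. A \emph{partner} of $C\in\cP_i$ is a cell $C'\in\cP_i$ with $e_{C'}\le e_C$ and $C'_{-i}\subseteq C_{-i}$. Define
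\[
m_C(\theta)=\max_{C'\text{ partner of }C}\bigl|r_i^\theta(x_{C'})-r_i^\theta(x_C)\bigr| .
\]
This is a maximum of affine functions of $\theta$, two for each partner, which we call its \emph{pieces}. For an $i$-deviation $y$, let $e_i(y)$ be the larger value of $e_C$ over the cells of $\cP_i$ that contain its endpoints.

\begin{lemma}[Accuracy of the local model]\label{lem:model}
Let $\Gamma$ be $L$-regular and $C\in\cP_i$.
\begin{itemize}
\item[(a)] If an $i$-deviation $y$ has an endpoint in $C$ and $e_i(y)=e_C$, then $\ell_i(\cdot,y)\le m_C+2e_C$ on $\Theta$.
\item[(b)] Each piece $\pi$ of $m_C$ has an associated $i$-deviation $y_\pi$, with an endpoint in $C$ and $e_i(y_\pi)=e_C$, such that $\pi\le\ell_i(\cdot,y_\pi)+e_C$ on $\Theta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $C'$ contain the other endpoint. The sets $C_{-i}$ and $C'_{-i}$ meet, so dyadic nesting makes $C'$ a partner of $C$. Moving the two endpoints to the representatives changes the difference of residuals by at most $2e_C$.

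(b) If $\pi$ comes from the partner $C'$, the profile $a=((x_C)_i,(x_{C'})_{-i})$ lies in $C$. Let $y_\pi$ be $(a,x_{C'})$ or its reversal, according to the sign in $\pi$, and use $|r_i^\theta(a)-r_i^\theta(x_C)|\le e_C$.
\end{proof}

In particular, the players can jointly evaluate the upper bound
\begin{equation}\label{eq:U}
U(\theta)=\max_{i}\max_{C\in\cP_i}\bigl(m_C(\theta)+2e_C\bigr)\ge\cE(\theta).
\end{equation}

\section{Distributed Oracle and Outer Refinement}

The protocol has two levels. The inner level solves convex problems on fixed partitions and evaluates no utilities. The outer level decides which cells to split. This section states the results and outlines the arguments, which are carried out in full in the appendices.

\subsection{Inner Distributed Oracle}

One player acts as the root of a breadth-first spanning tree of $\mathcal G$ and runs the ellipsoid method. In one \emph{step}, it broadcasts a parameter and receives values and subgradients, which are summed or maximized along the tree. A step takes at most $2\operatorname{diam}(\mathcal G)$ rounds. The following standard guarantee is proved in Appendix~\ref{app:oracle}.

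\begin{lemma}[Inner oracle]\label{lem:oracle}
Let each of $f,g:\R^d\to\R$ be a sum or a maximum of convex functions held by the players. Suppose that $V\ge1$, $\max_\Theta f-\min_\Theta f\le V$, $\max_\Theta g\le V$ and $\min_\Theta g\le-1$. For $\eta\in(0,1]$, after $O(d^2\log(2\Lambda V/\eta))$ steps the root has a point $\widehat\theta\in\Theta$ with
\[
g(\widehat\theta)\le0,\qquad f(\widehat\theta)\le\min\{f(\theta):\theta\in\Theta,\ g(\theta)\le0\}+\eta .
\]
Suppose also that $g\equiv-1$ and that $f$ is a finite maximum of affine functions whose values on $\Theta$ lie in a common interval of length $V$. Then the root can select, without further communication, at most $d+1$ of them whose maximum is at least $f(\widehat\theta)-2\eta$ on $\Theta$.
\end{lemma}

\subsection{Outer Refinement}

Let $M=\min\{N,d+1\}$. Proposals are made by each player and by the grand coalition. We write $\mathcal S=\{\cI,\{1\},\dots,\{N\}\}$, $M_\cI=1$ and $M_{\{i\}}=M$. For each $S\in\mathcal S$ containing $i$, a cell of $\cP_i$ carries a \emph{credit} $\omega_C^S$, which is zero when the cell is created. A credit of at least one means that $S$ has already paid for splitting $C$.

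\begin{algorithm}[t]
\caption{Propose, compromise and refine}\label{alg}
Start from $\cP_i=\{\cA\}$, with one evaluation per player. At stage $k=1,2,\dots$, set $\eps_k=6L(4/5)^k$ and do the following.
\begin{enumerate}
\item \textbf{Bound.} Compute $\widehat\theta_k\in\Theta$, the value $\alpha_k=U(\widehat\theta_k)$, and at most $d+1$ of the affine functions $\pi+2e_C$ in~\eqref{eq:U} whose maximum is at least $\alpha_k-\eps_k/10$ on $\Theta$. Let $\widehat w_k$ list their deviations $y_\pi$, with repetitions if necessary. If $\eps_k\le\eps$, return $(\widehat\theta_k,\alpha_k,\widehat w_k)$.
\item \textbf{Set margins.} Broadcast $t_k=\alpha_k+7\eps_k$. For the current cells, define
\[
z_C(\theta)=\frac{t_k-m_C(\theta)}{e_C},\qquad v_C^S(\theta)=43-\frac{z_C(\theta)}{2M_S},\qquad
\cK=\{\theta\in\Theta:\ z_C(\theta)\ge22\text{ for all }C\}.
\]
\item \textbf{Propose.} For each $S\in\mathcal S$, let $\mathcal O_S$ consist of the cells in $\bigcup_{i\in S}\cP_i$ with $\omega_C^S<1$. Find $\theta^S\in\cK$ that minimizes
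\[
\Phi_S(\theta)=\sum_{C\in\mathcal O_S}[v_C^S(\theta)]_+^2
\]
over $\cK$ to within $\eta_k=4^{-k}/(N2^{Dk})$. For $C\in\mathcal O_S$, add $[v_C^S(\theta^S)]_+$ to $\omega_C^S$.
\item \textbf{Compromise.} With $H=\operatorname{conv}\{\theta^{\{1\}},\dots,\theta^{\{N\}}\}$, the root chooses
\[
\theta^{\rm c}\in\bigcap_{i\in\cI}\Bigl(\tfrac1M\theta^{\{i\}}+\bigl(1-\tfrac1M\bigr)H\Bigr)
\]
and broadcasts $\theta_k=(\theta^\cI+\theta^{\rm c})/2$.
\item \textbf{Refine.} Each player replaces every cell with $z_C(\theta_k)<42$ by its children and evaluates its utility at their representatives.
\end{enumerate}
\end{algorithm}

The intersection in Step~4 of Algorithm~\ref{alg} is nonempty. Any $M$ of the sets contain the average of the corresponding $M$ proposals. This settles the case $M=N$, and Helly's theorem settles the case $M=d+1$. Finding $\theta^{\rm c}$ is a linear feasibility problem whose size depends only on $N$ and $d$.

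\begin{theorem}[Certified potential and individual costs]\label{thm:main}
Let $\Gamma$ be $L$-regular and $0<\eps\le L$. Algorithm~\ref{alg} stops after $O(\log(2L/\eps))$ stages and has the following properties.
\begin{itemize}
\item[(i)] Its output satisfies
$G(\widehat w)\le p^\star\le\cE(\widehat\theta)\le\widehat\alpha\le G(\widehat w)+\eps$.
\item[(ii)] Its evaluation counts satisfy, simultaneously,
\[
Q_i\le2^{10D+9}M^D\,T_i^\star(\eps)\quad\text{for every }i\in\cI,
\qquad\quad
\sum_{i\in\cI}Q_i\le2^{10D+9}\,T_\cI^\star(\eps).
\]
\item[(iii)] It uses $O\bigl(\operatorname{diam}(\mathcal G)\,NDd^2\log^2(2\Lambda L/\eps)\bigr)$ rounds, with messages of $O(d+D)$ real numbers.
\item[(iv)] For fixed $N,D,d,\Lambda$, it performs $O\bigl(T_\cI^\star(\eps)\log^{O(1)}(2L/\eps)\bigr)$ operations in total.
\end{itemize}
\end{theorem}

Here an \emph{operation} is an evaluation of a utility or of $\psi$, a projection onto $\Theta$, a cell lookup, a message, or an arithmetic operation.

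\begin{proof}[Proof sketch]
After stage $k$, the error of $\theta_k$ on each $i$-deviation $y$ is at least $40e_i(y)$ below the level $p^\star+8\eps_k$. Mixing any other parameter with $\theta_k$ therefore absorbs the error of the local models. This gives (i). It also shows that, at the next stage, $\cK$ contains a mixture with the unknown parameter that is cheapest for $S$. First-order optimality of the proposal against that mixture forces a constant fraction of the new credit onto cells counted in $T_S^\star$, up to the rescaling~\eqref{eq:scale}. Each cell absorbs a bounded amount of credit, and the compromise splits only cells that have been paid for. This gives (ii). See Appendix~\ref{app:main}.
\end{proof}

\subsection{Optimality for Each Game and Each Player}

Fix $\Gamma$, $L$, $\eps$ and $S\subseteq\cI$. An algorithm is \emph{$S$-valid} if it returns an $\eps$-solution with probability at least $3/4$ on every $L$-regular game that differs from $\Gamma$ at most in the utilities of players in $S$. It may be centralized, randomized and designed for $\Gamma$. In particular, a $\{i\}$-valid algorithm may know all utilities other than $u_i$.

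\begin{theorem}[Instance-wise lower bound]\label{thm:lower}
Suppose that each $\cA_i$ has diameter one, that $\Gamma$ is $L_0$-regular with $L_0<L$, and that $0<\eps\le L$. For every $S$-valid algorithm there is $\bar\theta\in\Theta$ with $\cE(\bar\theta)\le p^\star+\eps$ such that its run on $\Gamma$ satisfies the following for all $i\in S$.
\begin{itemize}
\item[(i)] With $\beta=4L^2/(L-L_0)^2$,
\[
1+\E Q_i\ge\frac{T_i(\bar\theta,\eps)}{8(3\beta)^D\log_2(2L/\eps)} .
\]
\item[(ii)] If the action sets are connected and $L_0,\eps\le L/20$, then $\E Q_i\ge2^{-4D-11}\,T_i(\bar\theta,\eps)$.
\end{itemize}
In case (ii), therefore, $\sum_{i\in S}\E Q_i\ge2^{-4D-11}\,T_S^\star(\eps)$.
\end{theorem}

\begin{proof}[Proof sketch]
Different runs may return potentials that are tight in different places. We let $\bar\theta$ be the mean of the successful outputs. Since errors are affine in $\theta$, a deviation that is nearly tight for $\bar\theta$ is nearly tight for a constant fraction of the outputs. A small bump at one endpoint invalidates these outputs, so the algorithm must look there. See Appendix~\ref{app:lower}.
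\end{proof}

The diameter condition is a normalization for action sets with at least two points. In case (ii), both bounds of Theorem~\ref{thm:main}(ii) are optimal up to factors that depend neither on $\eps$ nor on the utilities. Any one player can also avoid the factor $M^D$: set $M_{\{i\}}=1$ and $\theta_k=\theta^{\{i\}}$, and the same proof gives $Q_i\le2^{10D+9}T_i^\star(\eps)$. The players cannot all avoid it together.

\begin{proposition}[Price of serving all players]\label{prop:sharp}
For all $N\ge2$, $d\ge1$ and $d_1,\dots,d_N\ge1$, there are a potential class and a $4$-regular game on $[0,1]^D$ with the following property. For $L=80$ and $0<\eps\le M^{-2}$, every $\cI$-valid algorithm has a player $i$ with
\[
\E Q_i\ge2^{-5D-14}M^D\,T_i^\star(\eps).
\]
\end{proposition}

In this game, which is constructed in Appendix~\ref{app:lower}, $M$ players compete for a total slack of $M\eps$.

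\subsection{The Optimal Rate under a Fixed Budget}

We return to~\eqref{eq:old}. Its hypothesis is that $\cW$ has a hierarchical partition whose depth-$h$ cells have diameter $O(\rho^h)$, and that $O(\rho^{-d_Gh})$ of these cells contain a tuple with $G\ge p^\star-2\nu\rho^h$. Here $\rho\in(0,1)$ and $\nu>0$ are constants. Taking the largest $h$ with $2\nu\rho^h\ge\delta$ shows that, as $\delta\to0$,
\begin{equation}\label{eq:H}
\{w:G(w)\ge p^\star-\delta\}\ \text{ is covered by $O(\delta^{-d_G})$ sets of diameter $O(\delta)$.}
\end{equation}
Let $d_0=(d+1)(D-d_{\max})$ if every $\cA_i$ has nonempty interior, and $d_0=0$ otherwise.

\begin{theorem}[Value and parameter recovery]\label{thm:rate}
Put $\kappa=\min\{D,\ d_G-d_0\}$.
\begin{itemize}
\item[(i)] If~\eqref{eq:H} holds, then $d_G\ge d_0$. Run Algorithm~\ref{alg} without its stopping test, with $L=\ln n$ and a budget of $n$ operations, and report the last completed Step~1. With the problem fixed,
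\[
\bigl(\cE(\widehat\theta_n)-p^\star\bigr)+\bigl(p^\star-G(\widehat w_n)\bigr)=\widetilde O\bigl(n^{-1/\kappa}\bigr).
\]
If $\kappa=0$, the error decays faster than every power of $n$.
\item[(ii)] Let $\cA=[0,1]^D$, $d\ge1$ and $d_G>d_0$. There are a potential class and a family of uniformly Lipschitz games, satisfying the hypothesis of~\eqref{eq:old} with uniform constants, on which every randomized algorithm with $n$ utility evaluations has worst-case error $\E[p^\star-G(\widehat w_n)]=\Omega(n^{-1/\kappa})$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
By an exchange step, as in Chebyshev approximation~\cite{Cheney}, each deviation that is nearly tight at an optimal parameter belongs to a nearly optimal tuple. At least $d_0$ coordinates of that tuple can be varied freely. Thus~\eqref{eq:H} gives $T_\cI^\star(\eps)=\widetilde O(\eps^{-\kappa})$, and Theorem~\ref{thm:main} applies. For (ii), we hide a bump in a $\kappa$-dimensional set of tight deviations. See Appendix~\ref{app:rate}.
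\end{proof}

For a fixed problem, an inner iteration of~\cite{CM} costs a constant number of operations, so the two budgets are comparable. Part (i) requires no knowledge of $d_G$ or of a Lipschitz constant. It also shows that finite-budget recovery of the potential, which~\cite{CM} leaves to additional stability or growth conditions, is possible without them.

\section{Examples}\label{sec:examples}

The following examples are analytical. We have not tuned the constants or run experiments.

\subsection{Two Players with Very Different Costs}

Let $\cA=[0,1]^2$ and $\xi(x)=\min\{2x,1\}$. Take $u_1=-\xi(a_1)$, $u_2=-a_2$ and
\[
\phi_\theta=-\theta_1\xi(a_1)+\theta_2a_2,\qquad
\Theta=\{\theta:\ 0\le\theta_1\le\tfrac12,\ e^{-1/\theta_1^2}\le\theta_2\le1\},
\]
where the exponential is $0$ at $\theta_1=0$. The set $\Theta$ is convex, $\cE(\theta)=1+\theta_2$, and the unique optimizer is $0$. There the slack of player~1 vanishes on half of $\cA$, so $T_1(0,\eps)$ is of order $\eps^{-2}$.

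For small $\eps$, however, $\theta=((\ln(1/\eps))^{-1/2},\eps)$ is $\eps$-optimal and has $s_1^\theta\ge\theta_1$. Hence $T_1^\star(\eps)=O(\log(1/\eps))$. For every $\theta$ we have $s_2^\theta=(1+\theta_2)\min\{a_2,1-a_2\}$, so $T_2^\star(\eps)$ is of order $1/\eps$. Algorithm~\ref{alg} therefore uses $O(\log(1/\eps))$ evaluations of $u_1$ and $O(1/\eps)$ evaluations of $u_2$. The bound for player~1 follows neither from the total cost nor from the geometry at the optimizer.

\subsection{The Benchmarks of Chen and Maheshwari}

In the two-player benchmark of~\cite[Section~V-B]{CM}, the slack at the optimizer is
\[
s_i(a)=2-\max\{a_i,1-a_i\}\,|2-4a_{-i}| .
\]
This is at least twice the distance to the nearest corner of $[0,1]^2$, so $O(\log(1/\eps))$ evaluations certify an $\eps$-optimal potential. Here $d_G\ge d_0=4$, so the bound~\eqref{eq:old} is at best $\widetilde O(n^{-1/8})$. In their fifty-player game, $d_G\ge1326\cdot49=64974$, whereas $\kappa\le50$.

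\section{Conclusion}

An $\eps$-optimal $\alpha$-potential can be computed and certified with polylogarithmic communication, while each player pays only for the difficulty of its own utility. The conflict between the players costs a factor $\min\{N,d+1\}^D$, up to $2^{O(D)}$. For boxes, the same protocol attains the optimal exponent under the hypotheses of~\cite{CM}. Our upper and lower bounds on evaluations still differ by a factor exponential in $D$, and we do not claim that the number of communication rounds is optimal.

\begin{thebibliography}{99}\small
\bibitem{MS} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol.~14, 1996.
\bibitem{COP} O. Candogan, A. Ozdaglar, and P. A. Parrilo, ``Dynamics in near-potential games,'' \emph{Games Econ. Behav.}, vol.~82, 2013.
\bibitem{Guo} X. Guo, X. Li, C. Maheshwari, S. Sastry, and M. Wu, ``Markov $\alpha$-potential games,'' arXiv:2305.12553.
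\bibitem{CM} Y. Chen and C. Maheshwari, ``Distributed learning of $\alpha$-potential functions in strategic multi-agent systems,'' arXiv:2610.05516, 2026.
\bibitem{EXOTIC} C. Maheshwari, C. Pimpalkhare, and D. Chatterjee, ``EXOTIC: An exact, optimistic, tree-based algorithm for min-max optimization,'' arXiv:2508.12479.
\bibitem{BLGB} B. Bhattacharjee, P. Lemonidis, W. H. Green, and P. I. Barton, ``Global solution of semi-infinite programs,'' \emph{Math. Program.}, vol.~103, 2005.
\bibitem{SS} O. Stein and P. Steuermann, ``The adaptive convexification algorithm for semi-infinite programming with arbitrary index sets,'' \emph{Math. Program.}, vol.~136, 2012.
\bibitem{BNA} M. B\"urger, G. Notarstefano, and F. Allg\"ower, ``A polyhedral approximation framework for convex and robust distributed optimization,'' arXiv:1303.6092.
\bibitem{FW} J. Fu and X. Wu, ``A cutting-surface consensus approach for distributed robust optimization of multi-agent systems,'' arXiv:2309.03519.
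\bibitem{ACC} A. Aravind, D. Chatterjee, and A. Cherukuri, ``Distributed alternating gradient descent for convex semi-infinite programs over a network,'' arXiv:2408.11937.
\bibitem{ZWLC} S. Zheng, B. Waggoner, Y. Liu, and Y. Chen, ``Active information acquisition for linear optimization,'' arXiv:1709.10061.
\bibitem{HJL} P. Hansen, B. Jaumard, and S.-H. Lu, ``On the number of iterations of Piyavskii's global optimization algorithm,'' \emph{Math. Oper. Res.}, vol.~16, 1991.
\bibitem{BCG} F. Bachoc, T. Cesari, and S. Gerchinovitz, ``Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates,'' arXiv:2102.01977, 2021.
\bibitem{Zhao} R. Zhao, ``The instance-dependent price of certified Lipschitz optimization,'' arXiv:2612.00986, 2026.
\bibitem{BR} R. Becker and R. Rannacher, ``An optimal control approach to a posteriori error estimation in finite element methods,'' \emph{Acta Numer.}, vol.~10, 2001.
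\bibitem{BN} N. Buchbinder and J. Naor, ``The design of competitive online algorithms via a primal--dual approach,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~3, 2009.
\bibitem{DGK} L. Danzer, B. Gr\"unbaum, and V. Klee, ``Helly's theorem and its relatives,'' \emph{Proc. Sympos. Pure Math.}, vol.~7, 1963.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{NOR} A. Nemirovski, S. Onn, and U. G. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, vol.~35, 2010.
\bibitem{Cheney} E. W. Cheney, \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.
\bibitem{HUL} J.-B. Hiriart-Urruty and C. Lemar\'echal, \emph{Fundamentals of Convex Analysis}. Springer, 2001.
\end{thebibliography}

\appendix
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}

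\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

Work in the affine hull of $\Theta$; if $\Theta$ is a point, one step suffices. Start from the known ball. At a center outside $\Theta$, cut with the separating hyperplane given by projection. At a center in $\Theta$ with $g>0$, cut with a subgradient of $g$. At a feasible center, cut with a subgradient of $f$, and stop if it vanishes on the affine hull. Return the best feasible center. Each update keeps the retained half-ellipsoid and multiplies the volume by at most $e^{-1/(2d+2)}$~\cite{GLS}. In dimension one, the update is bisection.

Let $\theta^*$ be a constrained minimizer, with value $f^*$, and let $\theta'\in\Theta$ satisfy $g(\theta')\le-1$. Put $\tau=\eta/(2V)$, $\tau'=\tau/(2V)$ and
\[
\Theta'=(1-\tau')\bigl((1-\tau)\theta^*+\tau\theta'\bigr)+\tau'\Theta\subseteq\Theta .
\]
On $\Theta'$, convexity gives $g\le-(1-\tau')\tau+\tau'V\le0$ and $f\le f^*+(\tau+\tau')V\le f^*+\eta$. After $J=O(d^2\log(2\Lambda V/\eta))$ steps, the ellipsoid has smaller volume than $\Theta'$, so some point of $\Theta'$ has been cut off. That point is feasible, so the cut came from $f$ at a feasible center. The value at this center is at most $f^*+\eta$.

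For the second claim, take each subgradient from an active affine function and send that function to the root. Let $f'$ be the maximum of the at most $J$ functions received. The run is also a legal run for $f'$, so $\min_\Theta f'\ge f(\widehat\theta)-\eta$. While more than $d+1$ functions remain, Helly's theorem shows that one of them can be deleted without changing the minimum of their maximum. The root estimates this minimum after each possible deletion to within $\eta/J$, using the first claim locally, and makes the deletion with the largest estimate. The total loss is at most $\eta$, and at most $J^2$ local solves are needed. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The invariant and correctness}

We show by induction that the partitions at the end of stage $k$ satisfy
\begin{equation}\label{eq:inv}
\ell_i(\theta_k,y)+40\,e_i(y)\le p^\star+8\eps_k\qquad\text{for all $i$ and all $i$-deviations $y$.}
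\end{equation}
For $k=0$ and any $\theta_0\in\Theta$, the left side is at most $41L\le8\eps_0$. Assume~\eqref{eq:inv} for $k-1$, and note that $8\eps_{k-1}=10\eps_k$.

\emph{Step 1 has gap at most $\eps_k$.} Let $\theta$ minimize $F(\cdot,\widehat w_k)$, and put $\theta'=\frac{37}{40}\theta+\frac3{40}\theta_{k-1}$. By Lemma~\ref{lem:model}(b), each selected function satisfies
\[
\pi(\theta')+2e_C\le\tfrac{37}{40}\ell_i(\theta,y_\pi)+\tfrac3{40}\bigl(\ell_i(\theta_{k-1},y_\pi)+40e_C\bigr)
\le\tfrac{37}{40}G(\widehat w_k)+\tfrac3{40}(p^\star+10\eps_k).
\]
One of them is at least $\alpha_k-\eps_k/10$ at $\theta'$, and $p^\star\le\alpha_k$ by~\eqref{eq:U}. Hence $\frac{37}{40}(\alpha_k-G(\widehat w_k))\le\frac{34}{40}\eps_k$, and
\begin{equation}\label{eq:gap}
G(\widehat w_k)\le p^\star\le\cE(\widehat\theta_k)\le\alpha_k\le G(\widehat w_k)+\eps_k .
\end{equation}
If the algorithm stops, this is (i). Otherwise $\eps_k>\eps$ and $p^\star+7\eps_k\le t_k\le p^\star+8\eps_k$.

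\emph{The set $\cK$ contains a mixture with each $\eps$-optimal parameter.} Let $\theta^\circ\in\Theta$ satisfy $\cE(\theta^\circ)\le p^\star+\eps$, and put $\widetilde\theta=\frac35\theta_{k-1}+\frac25\theta^\circ$. Let $\pi$ be a piece of $m_C$, with $C\in\cP_i$. Since $y_\pi$ has an endpoint in $C$, we have $\ell_i(\theta^\circ,y_\pi)\le p^\star+\eps-\inf_Cs_i^{\theta^\circ}$. Therefore
\[
\pi(\widetilde\theta)\le e_C+\tfrac35\bigl(p^\star+10\eps_k-40e_C\bigr)+\tfrac25\Bigl(p^\star+\eps-\inf_Cs_i^{\theta^\circ}\Bigr).
\]
Using $t_k\ge p^\star+7\eps_k$ and $\eps_k>\eps$, we obtain
\begin{equation}\label{eq:comp}
z_C(\widetilde\theta)\ge23+\frac25\cdot\frac{\inf_Cs_i^{\theta^\circ}+\eps}{e_C}.
\end{equation}
Thus $\widetilde\theta\in\cK$. Each $z_C$ is concave, so $\cK$ is convex and contains $H$ and $\theta_k$.

\emph{Step 5 restores the invariant.} Let $y$ be an $i$-deviation, and let $e$ be the value of $e_i(y)$ before splitting. For each cell $C$ that contains an endpoint and has $e_C=e$, Lemma~\ref{lem:model}(a) gives
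\[
\ell_i(\theta_k,y)\le t_k-(z_C(\theta_k)-2)\,e .
\]
If some such cell is not split, then $z_C(\theta_k)\ge42$ and~\eqref{eq:inv} follows. If all of them are split, the new value of $e_i(y)$ is $e/2$, and~\eqref{eq:inv} follows from $z_C(\theta_k)\ge22$. This completes the induction.

\subsection{Counting evaluations}

Fix $S\in\mathcal S$, write $v_C=v_C^S$, and let $\theta^\circ$ attain $T_S^\star(\eps)$. Call a cell $C$ of a player $i\in S$ \emph{needed} if $\inf_Cs_i^{\theta^\circ}+\eps\le256M_Se_C$. Applying~\eqref{eq:scale} with $256M_S\le2^j\le512M_S$ shows that at most $(512M_S)^DT_S^\star(\eps)$ cells are needed.

\emph{Every split cell has been paid for.} The functions $z_C$ are concave and nonnegative on $\cK$. Step~4 therefore gives
\begin{equation}\label{eq:share}
z_C(\theta_k)\ge\frac{z_C(\theta^S)}{2M_S}.
\end{equation}
If a cell of a player in $S$ is split, then $v_C(\theta^S)>1$ by~\eqref{eq:share}, so its credit is at least one after Step~3. The number of splits made by $S$ is thus at most the total credit ever issued by $S$. Also, $v_C\le43$ on $\cK$, and a cell receives credit only while it has less than one. Hence no cell receives more than $44$ in total.

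\emph{A constant fraction of the credit goes to needed cells.} Fix a stage $k$ that reaches Step~3. Let $\theta^*$ minimize $\Phi_S$ over $\cK$ exactly. For $C\in\mathcal O_S$, put $q_C^*=[v_C(\theta^*)]_+$ and $q_C=[v_C(\theta^S)]_+$. For $\theta\in\cK$ and $\tau\in[0,1]$, optimality and the convexity of $v_C$ give
\[
\Phi_S(\theta^*)\le\sum_{C\in\mathcal O_S}\bigl[(1-\tau)v_C(\theta^*)+\tau v_C(\theta)\bigr]_+^2 ,
\]
with equality at $\tau=0$. Differentiating there yields
\begin{equation}\label{eq:foc}
\sum_{C\in\mathcal O_S}q_C^*\,v_C(\theta)\ge\|q^*\|_2^2\qquad\text{for all }\theta\in\cK .
\end{equation}
First take $\theta=\theta^S$. Then $\langle q^*,q\rangle\ge\|q^*\|_2^2$, so
\[
\|q-q^*\|_2^2\le\|q\|_2^2-\|q^*\|_2^2\le\eta_k .
\]
The current cells have depth less than $k$, so there are at most $N2^{Dk}$ of them. Hence $\|q-q^*\|_1\le2^{-k}$.

Next take $\theta=\widetilde\theta$. By~\eqref{eq:comp}, $v_C(\widetilde\theta)\le43$ for all cells, and $v_C(\widetilde\theta)\le43-256/5<-8$ for cells that are not needed. So~\eqref{eq:foc} gives $8\sum_{\text{not needed}}q_C^*\le43\sum_{\text{needed}}q_C^*$. It follows that $\sum_Cq_C^*\le7\sum_{\text{needed}}q_C^*$, and then
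\[
\sum_{C\in\mathcal O_S}q_C\le7\sum_{C\in\mathcal O_S\text{ needed}}q_C+8\cdot2^{-k}.
\]

Summing over the stages bounds the number of splits by $7\cdot44\,(512M_S)^DT_S^\star(\eps)+8$. Each split costs at most $2^D$ evaluations, and initialization costs $|S|\le T_S^\star(\eps)$. Therefore
\[
\sum_{i\in S}Q_i\le317\,(1024M_S)^D\,T_S^\star(\eps),
\]
which proves (ii). The only properties of $\theta_k$ used were $\theta_k\in\cK$ and~\eqref{eq:share}. This justifies the single-player variant mentioned before Proposition~\ref{prop:sharp}.

\subsection{Communication and work}

The functions $\pi+2e_C$ take values in $[-L,3L]$ on $\Theta$. Step~1 is therefore Lemma~\ref{lem:oracle} with $f=U/(4L)$, $g\equiv-1$, $V=1$ and $\eta=\eps_k/(80L)$. Each affine function is sent together with its deviation, which takes $O(d+D)$ numbers.

In Step~3, use $f=\Phi_S$ and $g=22-\min_Cz_C$. By~\eqref{eq:comp}, $\min_\Theta g\le-1$. Since $z_C\ge-2^k$ on $\Theta$, we may take $V=N2^{Dk}(43+2^k)^2$. Each of the $N+2$ solves of stage $k$ thus takes $O(d^2(Dk+\log\Lambda))$ steps. Summing over $O(\log(2L/\eps))$ stages proves (iii).

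To evaluate all $m_C$ at a given parameter, player $i$ stores each cell $C$ at the node $C_{-i}$, of the same depth, in the dyadic tree of $\cA_{-i}$. The partners of $C$ are the cells stored in the subtree of that node. One upward pass finds the largest and smallest residual in every subtree, together with cells attaining them. For fixed dimensions, this takes $O(k|\cP_i|)$ operations. The work of the root per stage is polynomial in $k$, and $\sum_i|\cP_i|\le\sum_iQ_i$. Now (iv) follows from (ii). \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\mathcal V$ be the event that the run on $\Gamma$ returns an $\eps$-solution, and put $\bar\theta=\E[\widehat\theta\mid\mathcal V]$. By convexity, $\bar\theta\in\Theta$ and $\cE(\bar\theta)\le p^\star+\eps$. Fix $i\in S$ and set
\[
\gamma=L-L_0,\qquad\sigma(a)=s_i^{\bar\theta}(a)+\eps,\qquad R(a)=\beta\sigma(a)/L=4L\sigma(a)/\gamma^2 .
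\]

\begin{lemma}\label{lem:hit}
If $a\in\cA$ and $R(a)\le1/2$, then with probability at least $1/8$ the run on $\Gamma$ evaluates $u_i$ at distance less than $R(a)$ from $a$.
\end{lemma}

\begin{proof}
We first find $\varrho\in(0,R(a)]$ and an $i$-deviation $y=(a,b)$ with
\begin{equation}\label{eq:partner}
\|b-a\|\ge\varrho,\qquad p^\star+\eps-|\ell_i(\bar\theta,y)|\le\gamma\varrho/2 .
\end{equation}
Let the $i$-deviation $(a,b)$ attain the maximum in the definition of $s_i^{\bar\theta}(a)$. If $\|b-a\|\ge2\sigma(a)/\gamma$, take $\varrho=2\sigma(a)/\gamma$. Otherwise,
\[
p^\star+\eps\le\cE(\bar\theta)+\eps\le\sigma(a)+2L_0\sigma(a)/\gamma\le\gamma R(a)/2 .
\]
In that case take $\varrho=R(a)$, and replace $b$ by a profile with $b_{-i}=a_{-i}$ and $\|b-a\|\ge1/2$. One exists because $\cA_i$ has diameter one.

Let $\varsigma\in\{-1,1\}$ satisfy $\varsigma\ell_i(\bar\theta,y)\ge0$, and put $X=p^\star+\eps-\varsigma\ell_i(\widehat\theta,y)$. On $\mathcal V$ we have $X\ge0$, and~\eqref{eq:partner} gives $\E[X\mid\mathcal V]\le\gamma\varrho/2$. By Markov's inequality, $\mathcal V\cap\{X<\gamma\varrho\}$ has probability at least $3/8$.

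Form $\Gamma'$ by adding $\varsigma\gamma[\varrho-\|\cdot-a\|]_+$ to $u_i$. This game is $L$-regular, and $\varsigma\ell_i(\theta,y)$ increases by $\gamma\varrho$ for every $\theta$. On the event above, the error of $\widehat\theta$ in $\Gamma'$ exceeds $p^\star+\eps\ge\widehat\alpha$, so the output is wrong for $\Gamma'$. With the same random seed, the two runs coincide unless $u_i$ is evaluated at distance less than $\varrho$ from $a$. Validity on $\Gamma'$ forces this to happen with probability at least $3/8-1/4$.
\end{proof}

For each cell $C$ counted in $T_i(\bar\theta,\eps)$, choose $a_C$ in its closure with $\sigma(a_C)\le e_C$. If $C$ has depth $h$, then $R(a_C)\le\beta2^{-h}$.

(i) A point is within $\beta2^{-h}$ of at most $(2\beta+2)^D\le(3\beta)^D$ dyadic cubes of depth $h$. If $\beta2^{-h}\le1/2$, Lemma~\ref{lem:hit} therefore bounds the number of counted cells of depth $h$ by $8(3\beta)^D\E Q_i$. Any other depth has at most $(2\beta)^D$ cells. At most $\log_2(2L/\eps)$ depths contribute, and (i) follows.

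(ii) Now $\beta\le4.5$ and $\sigma\le L/10$. Hence $R\le1/2$ everywhere, and $R$ is $\frac12$-Lipschitz. Fix a counted cell $C$ of depth $h$, and put $\delta=2^{-h}$. By connectedness, for each $\tau\in[0,\delta/2]$ there is $a\in\cA$ with $\|a-a_C\|=\tau$. It satisfies $R(a)\le5\delta$. With probability at least $1/8$, $u_i$ is evaluated at some $x$ with $\|x-a\|<R(a)$. Such a point has $R(a)/2\le R(x)\le3R(a)/2$, and so
\[
R(x)\le8\delta,\qquad\|x-a_C\|\le6\delta,\qquad\bigl|\tau-\|x-a_C\|\bigr|\le2R(x).
\]
Integrating over $\tau$ gives
\[
\frac\delta{16}\le\E\sum_x4R(x)\,\mathbf 1\{R(x)\le8\delta,\ \|x-a_C\|\le6\delta\},
\]
where $x$ ranges over the points at which $u_i$ is evaluated. Multiply by $16/\delta$ and sum over $C$. For a fixed $x$, at most $14^D$ cells of each depth contribute, and $\sum_{h:\,2^hR(x)\le8}2^hR(x)\le16$. So at most $2^{10}14^D\,\E Q_i$ cells are counted. The depth-zero cell is among them, so $T_i(\bar\theta,\eps)$ is at most twice their number. \qed

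\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $\xi(x)=\min\{2x,1\}$, and let $a_{i,1}$ be the first coordinate of $a_i$. Take
\[
\phi_\theta(a)=\sum_{i\le M}\theta_i\,\xi(a_{i,1}),\qquad
\Theta=\Bigl\{\theta\in\R^M:\ \sum_i\theta_i=0,\ |\theta_i|\le\tfrac1M\Bigr\}.
\]
This class has $M-1\le d$ free parameters and can be padded with zero features. Put $u_i=-\xi(a_{i,1})$ for $i\le M$, and $u_i=0$ otherwise. The game is $4$-regular, $\cE(\theta)=1+\max_i\theta_i$, and $p^\star=1$.

For $i\le M$, the parameter with $\theta_i=-(M-1)\eps$ and all other entries $\eps$ is $\eps$-optimal and has $s_i^\theta\ge M\eps$. Hence $T_i^\star(\eps)\le3(L/(M\eps))^D$.

Now take $\bar\theta$ from Theorem~\ref{thm:lower}(ii), and let $i\le M$ maximize $\bar\theta_i$. The slack of this player vanishes on $\{a_{i,1}\ge1/2\}$. Counting cells at the largest depth with $e_C\ge\eps$ gives $T_i(\bar\theta,\eps)\ge\frac12(L/(2\eps))^D$. Thus $\E Q_i\ge2^{-4D-11}\cdot\frac16(M/2)^D\,T_i^\star(\eps)$. \qed

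\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\subsection{Upper bound}

Fix a minimizer $\theta^\star$ of $\cE$.

\begin{lemma}[Exchange]\label{lem:exchange}
If $\ell_{i_0}(\theta^\star,y_0)\ge p^\star-\delta$, there are pairs $(i_1,y_1),\dots,(i_d,y_d)$ such that $\max_{0\le j\le d}\ell_{i_j}(\theta,y_j)\ge p^\star-\delta$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the compact set of gradients of those $\ell_i(\cdot,y)$ that equal $p^\star$ at $\theta^\star$. The subdifferential formula for a maximum over a compact index set gives $\partial\cE(\theta^\star)=\operatorname{conv}\mathcal D$~\cite{HUL}. By optimality, some $g\in\operatorname{conv}\mathcal D$ has $\langle g,\theta-\theta^\star\rangle\ge0$ on $\Theta$.

Let $g_0$ be the gradient of $\ell_{i_0}(\cdot,y_0)$. If $g\ne g_0$, follow the ray from $g_0$ through $g$ to its last point in $\operatorname{conv}\mathcal D$. That point lies in a supporting hyperplane, so by Carath\'eodory's theorem it is a convex combination of $d$ elements of $\mathcal D$. Thus, whether or not $g=g_0$, we can write $g$ as a convex combination $\sum_{j=0}^d\lambda_jg_j$ with $g_1,\dots,g_d\in\mathcal D$. The corresponding pairs satisfy
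\[
\sum_j\lambda_j\ell_{i_j}(\theta,y_j)\ge p^\star-\delta+\langle g,\theta-\theta^\star\rangle\ge p^\star-\delta .\qedhere
\]
\end{proof}

Let $\Gamma$ be $L_0$-regular with $L_0>0$. Fix $i$ and $h$, put $\delta=L_02^{-h}$, and let $n_{i,h}$ be the number of depth-$h$ cells with $\inf_Cs_i^{\theta^\star}\le\delta$. Choose a point of slack at most $\delta$ in the closure of each. Keeping one parity class of cubes leaves at least $2^{-D}n_{i,h}$ points that are $2^{-h}$-separated.

Each point is an endpoint of an $i$-deviation $y_0$ with $\ell_i(\theta^\star,y_0)\ge p^\star-\delta$. Lemma~\ref{lem:exchange}, with $i_0=i$, extends $y_0$ to a tuple with $G\ge p^\star-\delta$. Keep a fraction at least $1/(2N^d)$ of the points that agree on which endpoint they are and on the players $i_1,\dots,i_d$.

The function $\ell_{i_j}(\cdot,(a,a'))$ does not depend on $a'_{-i_j}$. If the action sets have nonempty interior, we can vary these coordinates of each $y_j$ over a grid of mesh $2^{-h}$ while keeping $G\ge p^\star-\delta$. The chosen point is still a subvector of the remaining coordinates of $y_0$. In either case of the definition of $d_0$, we obtain $\Omega(n_{i,h}2^{hd_0})$ tuples that are $2^{-h}$-separated and have $G\ge p^\star-\delta$. A set of diameter $O(\delta)$ contains $O(1)$ of them, so~\eqref{eq:H} gives
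\[
n_{i,h}=O\bigl(2^{h(d_G-d_0)}\bigr).
\]
Some player has a point of zero slack, so $d_G\ge d_0$. Since also $n_{i,h}\le2^{hD}$, summing over $h$ gives $T_\cI^\star(\eps)=O(\eps^{-\kappa}\log(1/\eps))$ when $L=L_0$.

For large $n$ we have $L=\ln n\ge L_0$. By~\eqref{eq:scale}, passing from $L_0$ to $L$ multiplies $T_\cI^\star$ by at most $(2L/L_0)^D$. The algorithm uses $\eps$ only in its stopping test. By Theorem~\ref{thm:main}(iv), it therefore reaches accuracy $\eps$ within $O\bigl(\eps^{-\kappa}L^D\log^{O(1)}(2L/\eps)\bigr)$ operations, and by~\eqref{eq:gap} every later output has this accuracy too. Solving for $\eps$ proves (i).

\subsection{Lower bound}

Assume $d_1=d_{\max}$, and put $c=1/(8(d+1))$. Choose compact sets $Z_0,\dots,Z_d\subseteq[1/2,1]^D$ at mutual distance at least $2c$. Let $Z_1,\dots,Z_d$ be points, and let $Z_0$ have covering numbers of order $\delta^{-\kappa}$; a product of Cantor sets or a cube will do. The functions
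\[
\chi_j(a)=[c-\operatorname{dist}(a,Z_j)]_+\quad(0\le j\le d),\qquad\chi_*(a)=[c-\|a_1\|]_+
\]
are positive on disjoint sets. Take the $d$-parameter class $\phi_\theta=\sum_{j=0}^d\theta_j\chi_j$ with $\sum_j\theta_j=0$ and $|\theta_j|\le1/4$. For $x\in Z_0$ and $0\le\eta\le c/8$, define a game by
\[
u_1=\chi_*-\sum_{j=0}^d\chi_j-[\eta-\|\cdot-x\|]_+,\qquad u_i=0\quad(i\ge2).
\]
The errors of the players $i\ge2$ never exceed $c/2$. The residual of player~1 attains its minimum $-c$ wherever $a_1=0$. Therefore
\[
\cE(\theta)=2c+\max\{c\theta_0+\eta,\ c\theta_1,\dots,c\theta_d\},\qquad p^\star=2c+\frac\eta{d+1}.
\]
The minimizer $\theta^\star$ equalizes the $d+1$ terms and has $|\theta_j^\star|\le1/8$.

\emph{The games satisfy the hypothesis.} Let $0<\delta\le c/(16d)$ and $G(w)\ge p^\star-\delta$. Fix $j$. Raise $\theta_j^\star$ by $2d\delta/c$ and lower every other entry by $2\delta/c$, which gives a point of $\Theta$. At this parameter, some component $(a,a')$ of $w$ has error at least $p^\star-\delta$, necessarily for player~1. Call $b=(a_1',a_{-1})$ its target. If $\chi_j(b)=0$, the error is at most $p^\star-2\delta$. So $\chi_j(b)>0$, and the error is at most
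\[
p^\star+2d\delta-\tfrac34\operatorname{dist}(b,Z_j)-\min\{c,\|a_1\|\}.
\]
It follows that $\operatorname{dist}(b,Z_j)$ and $\|a_1\|$ are $O(\delta)$. Different values of $j$ give different components, so this describes all $d+1$ components. Only the $d_0$ coordinates $a'_{-1}$ are unconstrained. Hence $\{G\ge p^\star-\delta\}$ is covered by $O(\delta^{-\kappa-d_0})$ cubes of side $\delta$, uniformly in $x$ and $\eta$. Since $\kappa+d_0\le d_G$, the hypothesis of~\eqref{eq:old} holds for the dyadic partition of $\cW$.

\emph{The bump is hard to find.} For large $n$, choose $\eta$ of order $n^{-1/\kappa}$ so that $Z_0$ contains $2(n+d+1)$ centers of disjoint open balls of radius $\eta$. Run the algorithm on the game without the bump. Its $n$ evaluations and the $d+1$ targets of its output meet at most half of these balls. Some ball, with center $x$, is therefore missed with probability at least $1/2$. On that event, the algorithm returns the same tuple on the game with the bump at $x$, and in that game $G(\widehat w_n)\le F(0,\widehat w_n)\le2c$. Thus
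\[
\E[p^\star-G(\widehat w_n)]\ge\frac\eta{2(d+1)}=\Omega(n^{-1/\kappa}),
\]
which proves (ii). \qed

\end{document}
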